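\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\oh}{\overline{h}}
\newcommand{\oH}{\overline{H}}
\newcommand{\oN}{\overline{N^K}}

\title{\bf A short proof of two duality principles for a non-linear model of plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of Botelho's duality principles for the clamped non-linear Kirchhoff-Love plate, including the concave dual formulation and its criterion for global optimality. We write the difference between the primal energy and the Lagrangian of the dual problem as a sum of three squares minus a fourth. The principles then follow from this identity and one application of the Cauchy-Schwarz inequality. The proof uses no Legendre transform, no concavity and no min-max theorem.
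\end{abstract}

\section{Introduction}

The purpose of this article is to give a simpler proof of the main result of Botelho \cite{B21}, a duality principle for the Kirchhoff-Love plate. That result has two parts, Theorems 3.1 and 3.2 of \cite{B21}, the second of which provides the concave dual formulation. We prove both, under the same numbers. The existence results of \cite{B21} are independent of them and are neither used nor discussed here.

The convex analysis approach to such models goes back to Bielski and Telega \cite{BT}, and was continued in \cite{BGT}. Gao and Strang \cite{GS} and Gao \cite{G} related global extremality to the sign of a gap function. These complementary energy principles require a positivity condition on the membrane force. Botelho \cite{B10,B19,B21} constructed dual functionals which also admit compression, and all the dual functionals below are his.

The only proof of the two theorems known to us is the original one. For the first theorem, it solves the Euler-Lagrange system of the dual problem and then carries out two Legendre transform computations. For the second, it introduces a further Lagrangian, analyzes its stationarity equations in the moments, and appeals to concavity and the min-max theorem. Concavity is assumed there when a parameter $\varepsilon_3$ is close to $1$, and referred to computer algebra otherwise. We replace all these steps with the identity in Lemma \ref{squares} and the bound in Lemma \ref{correction}. The argument covers every $\varepsilon_3\in(0,1)$, and needs only the non-strict form of the sign condition in the second theorem.

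The underlying ideas have well-known sources. Writing a duality gap as a squared residual is the method of Prager and Synge \cite{PS}; see \cite{BPS} for the biharmonic equation and \cite{BK} for general convex functionals. The term $\frac12\int_\Omega N\nabla w\cdot\nabla w\,dx$, which cancels in our identity, is the gap function of \cite{GS,G}. The choice of $z^*$ which yields weak duality comes from Toland's theory \cite{T}, applied in \cite{B19} to another dual functional for this plate. For a different plate energy, Ai, Yang and Zhu \cite{AYZ} obtain global minimality under small compression from an exact expansion of the primal energy alone. Our contribution is the identity for the functionals of \cite{B21} and the proof based on it.

We now fix the primal problem. The middle surface of the plate is a bounded, connected, open set $\Omega\subset\mathbb{R}^2$ with Lipschitz boundary. Greek indices take the values $1,2$ and are summed when repeated, and a comma denotes a distributional derivative. The plate is clamped, so its displacements are
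$$u=(u_\alpha,w)\in U=W_0^{1,2}(\Omega;\mathbb{R}^2)\times W_0^{2,2}(\Omega).$$
We write $D^2w=\{w_{,\alpha\beta}\}$ and
$$e_{\alpha\beta}(u)=\tfrac12(u_{\alpha,\beta}+u_{\beta,\alpha}),\qquad \gamma(u)=e(u)+\tfrac12\nabla w\otimes\nabla w.$$
The membrane and bending stiffnesses $H$ and $h$ are constant fourth order tensors, symmetric and positive definite on the symmetric $2\times2$ matrices. Their inverses on that space are $\oH$ and $\oh$. This includes the isotropic tensors of \cite{B21}.

The bracket $\langle\cdot,\cdot\rangle$ denotes the integral over $\Omega$ of the pointwise scalar product, or the pairing between $W^{-2,2}(\Omega)$ and $W_0^{2,2}(\Omega)$. The $L^2$ norm is $\|\cdot\|_2$, and for a positive definite tensor or matrix field $A$ we put $\|T\|_A^2=\langle AT,T\rangle\in[0,+\infty]$. Given loads $P,P_\alpha\in L^2(\Omega)$, the potential energy is
$$J(u)=\tfrac12\|\gamma(u)\|_H^2+\tfrac12\|D^2w\|_h^2-\ell(u),\qquad \ell(u)=\langle P,w\rangle+\langle P_\alpha,u_\alpha\rangle.$$
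Since $W^{2,2}(\Omega)$ embeds in $W^{1,4}(\Omega)$, the functional $J$ is a continuous polynomial on $U$.

\section{The dual formulation and two auxiliary results}

We recall the definitions of \cite[Section 3]{B21}, writing $M$ for the variable called $\tilde M$ there. Fix $K>0$ and $0<\varepsilon_3<1$, and let $Y^*=W_0^{2,2}(\Omega)$. Let $B^*$ be the set of triples $v^*=(N,Q,M)$ of square integrable fields, with $N,M$ symmetric matrices and $Q$ a vector, such that
$$N^K=N+KI\ \text{ is positive definite almost everywhere.}$$
Symmetry is implicit in \cite{B21}, where the conjugate functionals are infinite without it. Nothing below changes if positive definiteness is required to be uniform.

With $\oN=(N^K)^{-1}$, define on $B^*\times Y^*$ and $B^*\times Y^*\times U$ respectively
\begin{align*}
J^*(v^*,z^*)&=-\tfrac12\|M+z^*I\|_{\oh}^2-\tfrac12\|N\|_{\oH}^2-\tfrac12\|Q\|_{\oN}^2+\tfrac1{2K}\|\nabla z^*\|_2^2,\\
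J_3^*(v^*,z^*,u)&=J^*(v^*,z^*)+\langle M,D^2w\rangle+\langle N,e(u)\rangle+\langle Q,\nabla w\rangle-\ell(u).
\end{align*}
Because of the term $\|Q\|_{\oN}^2$, these functionals may take the value $-\infty$. The equilibrated triples form the set
$$A^*=\{v^*\in B^*:\ N_{\alpha\beta,\beta}+P_\alpha=0,\ \ M_{\alpha\beta,\alpha\beta}-Q_{\alpha,\alpha}-P=0\ \text{ in }\Omega\}.$$
Equivalently, $v^*\in A^*$ when the part of $J_3^*$ which is linear in $u$ vanishes on $U$. In particular, $J_3^*=J^*$ for $v^*\in A^*$.

For a square integrable symmetric matrix field $T$ and for $\phi\in W_0^{2,2}(\Omega)$, set
\begin{align*}
LT&=(\oh T)_{11,22}-(\oh T)_{22,11},\\
\mathcal{D}\phi&=\oh_{2222}\,\phi_{,1111}-2\oh_{1122}\,\phi_{,1122}+\oh_{1111}\,\phi_{,2222},\\
p(T)&=(1-\varepsilon_3)\langle LT,\mathcal{D}^{-1}LT\rangle.
\end{align*}
The inverse $\mathcal{D}^{-1}:W^{-2,2}(\Omega)\to W_0^{2,2}(\Omega)$ is justified in Lemma \ref{correction}, and $(1-\varepsilon_3)\mathcal{D}^{-1}$ is the operator $C_0$ of \cite{B21}. The last two functionals are
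\begin{align*}
J_1^*(v^*,z^*)&=J^*(v^*,z^*)+\tfrac12p(M+z^*I),\\
J_2^*(z^*)&=-\tfrac12\|z^*I\|_{\oh}^2+\tfrac12p(z^*I)+\tfrac1{2K}\|\nabla z^*\|_2^2.
\end{align*}

To each point $(v^*,z^*,u)$ we attach four residuals,
\begin{align*}
R_M&=M+z^*I-hD^2w, & R_N&=N-H\gamma(u),\\
R_Q&=Q-N^K\nabla w, & R_z&=z^*+Kw.
\end{align*}

\begin{lem}\label{squares}
For all $(v^*,z^*,u)\in B^*\times Y^*\times U$,
\begin{equation}\label{id}
J(u)-J_3^*(v^*,z^*,u)=\tfrac12\|R_M\|_{\oh}^2+\tfrac12\|R_N\|_{\oH}^2+\tfrac12\|R_Q\|_{\oN}^2-\tfrac1{2K}\|\nabla R_z\|_2^2.
\end{equation}
\end{lem}

\begin{proof}
Expand the squares, using $-\langle z^*I,D^2w\rangle=\langle\nabla z^*,\nabla w\rangle$ in the first:
\begin{align*}
\tfrac12\|R_M\|_{\oh}^2&=\tfrac12\|M+z^*I\|_{\oh}^2-\langle M,D^2w\rangle+\tfrac12\|D^2w\|_h^2+\langle\nabla z^*,\nabla w\rangle,\\
\tfrac12\|R_N\|_{\oH}^2&=\tfrac12\|N\|_{\oH}^2-\langle N,e(u)\rangle+\tfrac12\|\gamma(u)\|_H^2-\tfrac12\langle N\nabla w,\nabla w\rangle,\\
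\tfrac12\|R_Q\|_{\oN}^2&=\tfrac12\|Q\|_{\oN}^2-\langle Q,\nabla w\rangle+\tfrac12\langle N\nabla w,\nabla w\rangle+\tfrac K2\|\nabla w\|_2^2,\\
\tfrac1{2K}\|\nabla R_z\|_2^2&=\tfrac1{2K}\|\nabla z^*\|_2^2+\langle\nabla z^*,\nabla w\rangle+\tfrac K2\|\nabla w\|_2^2.
\end{align*}
As $\nabla w\in L^4$, every term is finite, except that the two terms weighted by $\oN$ may both be $+\infty$. Add the first three lines and subtract the fourth.
\end{proof}

\begin{lem}\label{correction}
The quadratic form $p$ is well defined. For every square integrable symmetric matrix field $T$ and every $w\in W_0^{2,2}(\Omega)$,
$$0\le p(T)\le\|T\|_{\oh}^2\qquad\text{and}\qquad p(T-hD^2w)=p(T).$$
\end{lem}

\begin{proof}
For $\phi\in W_0^{2,2}(\Omega)$ put $S\phi=\operatorname{diag}(\phi_{,22},-\phi_{,11})$. The definitions give
$$\langle LT,\phi\rangle=\langle\oh T,S\phi\rangle,\qquad \mathcal{D}=LS.$$
Hence $\langle\mathcal{D}\phi,\phi\rangle=\|S\phi\|_{\oh}^2\ge c\|\Delta\phi\|_2^2=c\|D^2\phi\|_2^2$ for some $c>0$, and $\mathcal{D}$ is invertible by the Lax-Milgram lemma. For $\phi=\mathcal{D}^{-1}LT$ we have
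$$\|S\phi\|_{\oh}^2=\langle LT,\phi\rangle=\langle\oh T,S\phi\rangle\le\|T\|_{\oh}\,\|S\phi\|_{\oh},$$
so $p(T)=(1-\varepsilon_3)\|S\phi\|_{\oh}^2$ lies between $0$ and $\|T\|_{\oh}^2$. The last assertion holds because $L(hD^2w)=w_{,1122}-w_{,2211}=0$, as was also observed in \cite{B21}.
\end{proof}

\section{The two duality principles}

Let $v^*\in A^*$, $z^*\in Y^*$ and $u\in U$. Then $J_3^*=J^*$ and $p(M+z^*I)=p(R_M)$, so (\ref{id}) becomes
\begin{equation}\label{id1}
\begin{split}
J(u)-J_1^*(v^*,z^*)={}&\tfrac12\big(\|R_M\|_{\oh}^2-p(R_M)\big)+\tfrac12\|R_N\|_{\oH}^2\\
&+\tfrac12\|R_Q\|_{\oN}^2-\tfrac1{2K}\|\nabla R_z\|_2^2.
\end{split}
\end{equation}
By the bounds on $p$, it follows that
\begin{equation}\label{weak}
J^*(v^*,z^*)\le J_1^*(v^*,z^*)\le J(u)+\tfrac1{2K}\|\nabla(z^*+Kw)\|_2^2.
\end{equation}

The set $B^*$ is not open in $L^2$, so we specify what $\delta J_3^*=\mathbf{0}$ means at a point. We ask only that $J_3^*$ be finite there, and that its derivative vanish, whenever it exists, along each line through the point which locally stays in $B^*\times Y^*\times U$.

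\begin{thm}\label{first}
Let $v_0^*=(N_0,Q_0,M_0)\in B^*$, $z_0^*\in Y^*$ and $u_0=((u_0)_\alpha,w_0)\in U$ satisfy
$$\delta J_3^*(v_0^*,z_0^*,u_0)=\mathbf{0}.$$
Then $\delta J(u_0)=\mathbf{0}$, $v_0^*\in A^*$, and
\begin{align*}
J(u_0)&=\inf_{u\in U}\Big\{J(u)+\frac K2\int_\Omega|\nabla w-\nabla w_0|^2\,dx\Big\}\\
&=J^*(v_0^*,z_0^*)=\sup_{v^*\in A^*}J^*(v^*,z_0^*)=J_1^*(v_0^*,z_0^*).
\end{align*}
\end{thm}

\begin{proof}
Stationarity in $u$ says exactly that $v_0^*\in A^*$. We claim that the residuals at $(v_0^*,z_0^*,u_0)$ vanish. To see this, we move each dual variable in the direction of its own residual and differentiate the right side of (\ref{id}) at $t=0$. Let $\chi_n$ be the characteristic function of the set where $|R_N|+|R_Q|\le n$ and $N_0^K\ge I/n$. These sets exhaust $\Omega$ up to a null set.
\begin{enumerate}
\item Along $M_0+tR_M$ the derivative is $\|R_M\|_{\oh}^2$. Hence $R_M=0$.
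\item Along $z_0^*+tR_z$ the first square is now $O(t^2)$, so the derivative is $-\frac1K\|\nabla R_z\|_2^2$. Since $R_z\in W_0^{2,2}(\Omega)$, we get $R_z=0$.
\item Along $Q_0+t\chi_nR_Q$ the derivative is $\|\chi_nR_Q\|_{\overline{N_0^K}}^2$. As $n$ is arbitrary, $R_Q=0$.
\item Along $N_0+t\chi_nR_N$, with $|t|\le1/(2n^2)$, we have $N^K\ge I/(2n)$ where $\chi_n=1$, so we remain in $B^*$. The residual in the third square is now $-t\chi_nR_N\nabla w_0$, so that square is $O(t^2)$ and the derivative is $\|\chi_nR_N\|_{\oH}^2$. Hence $R_N=0$.
\end{enumerate}
Identities (\ref{id}) and (\ref{id1}) therefore give
$$J(u_0)=J^*(v_0^*,z_0^*)=J_1^*(v_0^*,z_0^*).$$
Since $z_0^*=-Kw_0$, inequality (\ref{weak}) at $(v^*,z_0^*,u_0)$ and at $(v_0^*,z_0^*,u)$ yields
$$J^*(v^*,z_0^*)\le J(u_0)\le J(u)+\tfrac K2\|\nabla w-\nabla w_0\|_2^2$$
for all $v^*\in A^*$ and $u\in U$, with equality at $v^*=v_0^*$ and $u=u_0$. Finally, $u_0$ minimizes the right side, whose last term has zero variation at $u_0$. Thus $\delta J(u_0)=\mathbf{0}$.
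\end{proof}

We turn to the concave dual formulation. In \cite{B21} it is stated under the stronger assumption that $J_2^*(z^*)>0$ for all $z^*\ne\mathbf{0}$.

\begin{thm}\label{second}
Let $(v_0^*,z_0^*,u_0)$ be as in Theorem \ref{first}, and suppose that $J_2^*\ge0$ on $Y^*$. Then $\delta J(u_0)=\mathbf{0}$, $v_0^*\in A^*$, and
$$J(u_0)=\inf_{u\in U}J(u)=\sup_{v^*\in A^*}\ \inf_{z^*\in Y^*}J_1^*(v^*,z^*)=J_1^*(v_0^*,z_0^*).$$
\end{thm}

\begin{proof}
The residuals vanish at $(v_0^*,z_0^*,u_0)$. At $(v_0^*,z^*,u_0)$ they are therefore $R_M=(z^*-z_0^*)I$, $R_N=0$, $R_Q=0$ and $R_z=z^*-z_0^*$, and (\ref{id1}) reads
$$J_1^*(v_0^*,z^*)=J(u_0)+J_2^*(z^*-z_0^*)\ge J(u_0).$$
On the other hand, (\ref{weak}) gives $J_1^*(v^*,-Kw)\le J(u)$ for all $v^*\in A^*$ and $u\in U$. Consequently
$$J(u_0)\le\inf_{z^*\in Y^*}J_1^*(v_0^*,z^*)\le\sup_{v^*\in A^*}\ \inf_{z^*\in Y^*}J_1^*(v^*,z^*)\le\inf_{u\in U}J(u)\le J(u_0).$$
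The remaining assertions are contained in Theorem \ref{first}.
\end{proof}

\begin{remark}
Although the proofs do not use it, the dual problem is concave for every $\varepsilon_3\in(0,1)$. Indeed, the quadratic form $\|T\|_{\oh}^2-p(T)$ is non-negative by Lemma \ref{correction}, hence convex. Also
$$\tfrac12\oN Q\cdot Q=\sup_{\xi\in\mathbb{R}^2}\big\{Q\cdot\xi-\tfrac12(N+KI)\xi\cdot\xi\big\}$$
is a supremum of affine functions of $(N,Q)$. So each $J_1^*(\cdot,z^*)$ is concave on the convex set $B^*$, and so is the infimum over $z^*$.
\end{remark}

\begin{remark}
The condition $J_2^*\ge0$ holds for small $K$, by $p\ge0$ and the Poincar\'e inequality. It cannot be weakened in Theorem \ref{second}. If $J_2^*(z^*)<0$ for some $z^*$, then for each $v^*\in A^*$ the function $t\mapsto J_1^*(v^*,tz^*)$ is either identically $-\infty$ or a quadratic polynomial with leading coefficient $J_2^*(z^*)$. The dual value is then $-\infty$.
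\end{remark}

\end{document}
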